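# Exact Mini-Batches of Size $O(\log^2 N)$ Exist for Matérn Gaussian Processes on Arbitrary Collocation Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian process (GP) solvers for nonlinear partial differential equations (PDEs) minimize an objective containing a dense quadratic form $z^T\Theta^{-1}z$. This form couples all $N$ collocation points and has been regarded as the obstacle to unbiased mini-batching. We consider a Matérn kernel of smoothness $\nu$ on $\mathbb R^d$, with no nugget, and let $z$ hold all derivatives up to an order $m<\nu$ at each point. We prove that the form is then exactly a sum of squares of linear forms, each involving at most $C\log^2(2N)$ points. The points are arbitrary, and $C$ depends only on $d,\nu,m$. If a relative error $\epsilon$ is allowed, then $O(N/\epsilon^2)$ batches of size independent of $N$ suffice. For Lipschitz, weakly convex misfits on a product of compact convex sets, the stochastic proximal method with the exact batches has no statistical error. The representations fail for the Gaussian kernel, and can fail if some derivatives are omitted. They are existence results: we give no fast construction of the batches.

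## 1. Introduction

This paper asks how many collocation points a mini-batch needs in order to represent a GP objective without error. The GP method of [6] approximates the solution of a nonlinear PDE by a minimizer of
$$\frac\lambda2\|u\|_{\mathcal U}^2+\frac1{2N}\sum_{i=1}^N|f_i([\phi_i,u])-y_i|^2\tag{1.1}$$
over a reproducing kernel Hilbert space $\mathcal U$. The vector $[\phi_i,u]$ lists derivatives of $u$ at the $i$th collocation point, and $f_i=y_i$ is the equation imposed there. Let $\Theta$ be the covariance matrix of these derivatives. The representer theorem reduces (1.1) to the minimization of
$$\varphi(z)=\frac\lambda2z^T\Theta^{-1}z+\frac1{2N}\sum_{i=1}^N|f_i(z_i)-y_i|^2.\tag{1.2}$$

The second term is an average over points, but the first has no visible structure of that kind. For this reason, Yang and Owhadi [19] sample the function space problem instead, and refit $u$ on $M$ points at each step. For a relaxed version of (1.2), they bound a measure of stationarity after $K$ steps by $O(1/K+1/M)$. The term $1/M$ is a statistical error, and its constant deteriorates as $\lambda\to0$. They leave open how to reduce it and how to choose the batches.

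We show that, for Matérn kernels, the first term of (1.2) is an expectation over small batches after all. Suppose that $\phi_i$ contains every derivative of order at most $m$, where $m$ is less than the smoothness of the kernel. Theorem 2.1 gives, for any $N$ distinct points, an identity
$$z^T\Theta^{-1}z=\sum_l(\xi_l^Tz)^2\quad\text{for all }z,\tag{1.3}$$
in which each $\xi_l$ involves at most $C\log^2(2N)$ points. Theorem 2.2 gives (1.3) up to a factor $1\pm\epsilon$, with $O(N/\epsilon^2)$ terms and a batch size independent of $N$. Neither result assumes anything about the separation or the fill distance of the points. The same batches serve for every $\lambda$ and every PDE of order at most $m$.

The content of (1.3) is that its terms are nonnegative. Any quadratic form is a sum of indefinite two-point terms, but such terms make the batch problems nonconvex, with curvatures that blow up as points approach each other.

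Two lines of work are closest to ours.

The first is the Vecchia approximation [18], whose sparse Cholesky factors give approximate versions of (1.3). The analyses in [16, 7] reach accuracy $\epsilon$ with $O(\log^d(N/\epsilon))$ entries per column. They concern Green's functions of elliptic operators, and their constants depend on the homogeneity of the points. Unlike our results, they come with fast algorithms.

The second is Whitney's extension problem, since $z^T\Theta^{-1}z$ is the least squared Sobolev norm of a function with data $z$. Fefferman, Israel and Luli [12] asked whether Sobolev trace norms with exponent $p>d$ are comparable to sums of $O(N)$ terms, each depending on boundedly many points. Shvartsman [17] proved this for $L^{2,p}(\mathbb R^2)$ with $p>2$. Subsets of a line in the plane with $1<p<2$ are treated in [10], and the planar problem is studied further in [20]. This question concerns equivalence up to a constant factor. We treat $p=2$, in every dimension and for every order $s>d/2$, and replace that factor by $1+\epsilon$ or by $1$. For $C^m$ norms, the finiteness principle with constant $1+\epsilon$ is known to fail [13]. We know of no earlier exact result like (1.3) for $d\ge2$.

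The proof of (1.3) has three parts.

1. We extend vector-valued data that are controlled on batches of bounded size.
2. We show that the wavelet matrix of GP interpolation has norm $O(\log N)$ even after its entries are replaced by their absolute values.
3. A duality argument turns these two estimates into an identity.

Section 2 states the results, and Section 3 proves the two theorems. Section 4 gives examples showing the role of the hypotheses, and Section 5 concludes. Technical proofs are in Appendix A.

**Other related work.** In the language of [3], we bound the factor width of $\Theta^{-1}$. In one dimension, half-integer Matérn matrices have exact factorizations in terms of banded matrices [5]. Our extension result is a finiteness principle in the tradition of Brudnyi and Shvartsman [4] and Fefferman [11]. We prove it directly, but the use of Helly-type arguments and of a lexicographic order on sets of multi-indices comes from [11]. We also use Maurey's sampling argument [15], conjugation by exponential weights as in [8], and the sparsification theorem of [2], whose relevance to trace norms was noted in [12, 17].

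**Notations.** For a matrix $A$, $\|A\|$ is the operator norm on $\ell^2$, and $|A|$ is the matrix of absolute values of its entries. The order $\preceq$ is the positive semidefinite order. We write $\langle\tau\rangle=(1+|\tau|^2)^{1/2}$, and $B_t$ is the ball of radius $t$ about the origin. Unless stated otherwise, constants $C,C_0,C_1,\dots$ depend only on $d,\nu,m$.

## 2. GP Regressions with Exact Mini-Batches

### 2.1. The Setting

Let $X=\{x_1,\dots,x_N\}$ be any set of $N$ distinct points in $\mathbb R^d$.

**Assumption 1.** Let $m\ge0$ be an integer, $\nu>m$ and $s=\nu+d/2$. The space is $\mathcal U=H^s(\mathbb R^d)$, with $\|u\|_{\mathcal U}=\|(1-\Delta)^{s/2}u\|_{L^2}$. The measurements are $\phi_i=(\delta_{x_i}\circ\partial^\alpha)_{|\alpha|\le m}$.

The kernel $\kappa$ of $\mathcal U$ is the Matérn kernel of smoothness $\nu$. Other variances and lengthscales reduce to this case by rescaling. Storing all derivatives of order at most $m$ does not change (1.1), because $f_i$ may ignore some of its arguments.

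Let $\phi=(\phi_1,\dots,\phi_N)$, which has $R=N\binom{m+d}{d}$ entries. The matrix $\Theta=\kappa(\phi,\phi)$ is positive definite, and
$$z^T\Theta^{-1}z=\min\{\|u\|_{\mathcal U}^2:[\phi,u]=z\}.\tag{2.1}$$
We identify a vector $\xi\in V:=\mathbb R^R$ with the functional $\xi(u)=\xi^T[\phi,u]$. We call $\xi$ *$M$-sparse* if it involves at most $M$ points of $X$.

### 2.2. The Mini-Batch Representations

**Theorem 2.1.** *Under Assumption 1, there are $M\le C\log^2(2N)$ and $M$-sparse vectors $\xi_1,\dots,\xi_n$, with $n\le R(R+1)/2$, such that*
$$\Theta^{-1}=\sum_{l=1}^n\xi_l\xi_l^T.$$

**Theorem 2.2.** *Under Assumption 1, for every $\epsilon\in(0,1)$ there are $M\le C\epsilon^{-C}$ and $M$-sparse vectors $\xi_1,\dots,\xi_n$, with $n\le CN\epsilon^{-2}$, such that*
$$(1-\epsilon)\Theta^{-1}\preceq\sum_{l=1}^n\xi_l\xi_l^T\preceq(1+\epsilon)\Theta^{-1}.$$

For either family, define the batch objective
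$$\varphi(z;l,i)=\frac{\lambda n}2(\xi_l^Tz)^2+\frac12|f_i(z_i)-y_i|^2,$$
where $(l,i)$ is uniform in $\{1,\dots,n\}\times\{1,\dots,N\}$. It depends on at most $M+1$ points. With the family of Theorem 2.1,
$$\varphi(z)=E[\varphi(z;l,i)]\quad\text{for every }z.\tag{2.2}$$

As in [19], let $\mathcal X=\prod_i\mathcal X_i$ be a product of nonempty compact convex sets. Starting from $z^1\in\mathcal X$, draw independent pairs $(l_k,i_k)$ and set
$$z^{k+1}=\operatorname*{argmin}_{z\in\mathcal X}\ \varphi(z;l_k,i_k)+\frac\gamma2|z-z^k|^2.\tag{2.3}$$
This step reads and changes only the entries in its batch. Let $\varphi_{1/\rho}(z)=\min_{z'\in\mathcal X}\{\varphi(z')+\frac\rho2|z'-z|^2\}$ be the Moreau envelope. By (2.2), the argument of Davis and Drusvyatskiy [9] applies to the original objective. We recall it in Appendix A.

**Corollary 2.3.** *Suppose that Assumption 1 holds and that each $\frac12|f_i-y_i|^2$ is Lipschitz and $\mu$-weakly convex on $\mathcal X_i$, with $\mu\ge0$. Use the batches of Theorem 2.1, and let $\mathsf L$ be a common Lipschitz constant of the batch objectives on $\mathcal X$. Let $\gamma>\rho>\mu$, and let $k^*$ be uniform in $\{1,\dots,K\}$. Then*
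$$E|\nabla\varphi_{1/\rho}(z^{k^*})|^2\le\frac{2\rho(\gamma-\mu)\big(\varphi(z^1)-\min_{\mathcal X}\varphi\big)}{(\rho-\mu)K}+\frac{4\rho^2\mathsf L^2}{(\rho-\mu)(\gamma-\rho)}.$$

For $\gamma=\rho+\sqrt K$, the bound is $O(K^{-1/2})$ at a fixed batch size. Its constant depends on the problem, including the points.

**Remark 2.4.** With the family of Theorem 2.2, the mean batch objective lies between $(1-\epsilon)\varphi$ and $(1+\epsilon)\varphi$. Any of its minimizers $\tilde z$ therefore satisfies $\varphi(\tilde z)\le\frac{1+\epsilon}{1-\epsilon}\inf\varphi$, uniformly in $N$, $\lambda$ and the PDE.

Suppose instead that we minimize $\sum_l(\xi_l^Tz)^2$ under the constraints $f_i(z_i)=y_i$, and that the PDE has a solution $u^*\in\mathcal U$. By (2.1), the GP interpolant $\tilde u$ of a minimizer satisfies the collocation equations and $\|\tilde u\|_{\mathcal U}^2\le\frac{1+\epsilon}{1-\epsilon}\|u^*\|_{\mathcal U}^2$. These are the two properties of the numerical solution on which the error analysis of [1] rests.

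## 3. The Analysis

Assumption 1 is in force throughout this section.

### 3.1. Prerequisites

Let $r=\lfloor s\rfloor$, so that $r\ge m$ and $r+1>s$. Let $\mathcal P$ be the space of polynomials of degree at most $r$, and put
$$D=\dim\mathcal P,\qquad L=2^D,\qquad M_0=(2D+1)^{L-1}.$$

**Cubes.** A cube of level $j\ge0$ is a set $Q=2^{-j}(k+[0,r+3]^d)$ with $k\in\mathbb Z^d$, and we write $\ell_Q=2^{-j}$. Its *parents* are the cubes of level $j-1$ that contain it. Cubes of level $0$ have no parents.

Let $\theta_Q\in C^{r+1}$ be the tensor product cardinal B-spline of order $r+3$ with support $Q$. The B-splines of each level sum to one. They satisfy the refinement relation
$$\theta_{Q'}=\sum_Q\mathsf a(Q,Q')\theta_Q,\qquad\mathsf a\ge0,\qquad\sum_{Q'}\mathsf a(Q,Q')=1,\tag{3.1}$$
where $\mathsf a(Q,Q')=0$ unless $Q'$ is a parent of $Q$. In one dimension, $\mathsf a=2^{-r-2}\binom{r+3}{k-2k'}$.

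Choose $J$ so that no cube of level $J$ contains two points of $X$. Let $\mathcal Q$ be the finite set of cubes of level at most $J$ that meet $X$. No constant will depend on $J$.

For a $C^m$ function $u$ with values in a finite-dimensional normed space $Y$, and for $\xi\in V$, define
$$\|u\|_Q=\max_{|\alpha|\le m}\ell_Q^{|\alpha|}\sup_Q\|\partial^\alpha u\|,\qquad|\xi|_Q=\sup\{|\xi(p)|:p\in\mathcal P,\ \|p\|_Q\le1\}.$$
The second definition also applies to elements of $\mathcal P^*$. Testing against $Y^*$ shows that $\|\xi(p)\|\le|\xi|_Q\|p\|_Q$ for $p\in\mathcal P\otimes Y$.

**Wavelets.** Apply $(1-\Delta)^{-s/2}$ to the real Meyer basis of $L^2(\mathbb R^d)$ [14], with the scaling functions included in level $0$. This gives an orthonormal basis $(\psi_a)$ of $\mathcal U$. Each index $a$ has a scale $\ell_a=2^{-j}$, $j\ge0$, and a position $x_a\in\ell_a\mathbb Z^d$. At most $2^d$ indices share a scale and a position. We have $\langle u,\psi_a\rangle_{\mathcal U}=\int u\tilde\psi_a$, where
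$$\psi_a=\ell_a^{\nu}\,h_a\Big(\frac{\cdot-x_a}{\ell_a}\Big),\qquad\tilde\psi_a=\ell_a^{-\nu-d}\,\tilde h_a\Big(\frac{\cdot-x_a}{\ell_a}\Big).\tag{3.2}$$
The Fourier transforms of $h_a$ and $\tilde h_a$ are those of the Meyer generators multiplied by $(\ell_a^2+|\tau|^2)^{\mp s/2}$. They are supported in a fixed ball, and vanish in a fixed neighborhood of the origin when $j\ge1$. Hence $h_a$ and $\tilde h_a$ stay in a bounded subset of the Schwartz space, and all their moments vanish when $j\ge1$.

### 3.2. Extension from Small Batches

Fix a weight $\omega:\mathcal Q\to(0,\infty)$. A real function $G\in C^m$ is *admissible* if there are polynomials $G_Q\in\mathcal P$, $Q\in\mathcal Q$, such that:

- $\|G-G_Q\|_Q\le\omega(Q)$ for every $Q$;
- $\|G_Q-G_{Q'}\|_Q\le\omega(Q)$ for every parent $Q'$ of $Q$;
- $\|G_Q\|_Q\le\omega(Q)$ if $Q$ has level $0$.

Let $\|\xi\|_\omega$ be the supremum of $|\xi(G)|$ over admissible $G$.

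We test polynomials against *probes* $(\xi,c)$, which consist of a sparse functional and a tolerance $c>0$. The *price* of a probe at $Q$ is $c/|\xi|_Q\in(0,\infty]$. The next lemma says that probes can be recombined only a bounded number of times before they annihilate $\mathcal P$. It is proved in Appendix A.

**Lemma 3.1.** *There are sets of probes $\mathcal T_i(Q)$, for $1\le i\le L$ and $Q\in\mathcal Q$, with the following properties. Here $\mathcal T_{\le i}=\mathcal T_1\cup\dots\cup\mathcal T_i$.*

*(a) If $Q$ has level $J$ and $x\in X\cap Q$, then $(\ell_Q^{|\alpha|}\delta_x\circ\partial^\alpha,\omega(Q))\in\mathcal T_1(Q)$ for $|\alpha|\le m$.*

*(b) If $(\xi,c)\in\mathcal T_i(Q)$ and $Q'$ is a parent of $Q$, then $(\xi,c+\omega(Q)|\xi|_Q)\in\mathcal T_i(Q')$.*

*(c) If $(\xi,c)\in\mathcal T_i(Q)$, then $\xi$ is $M_0$-sparse and $|\xi(G-G_Q)|\le c$ for every admissible $G$.*

*(d) If $(\xi,c)\in\mathcal T_L(Q)$, then $\xi$ vanishes on $\mathcal P$.*

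*(e) Suppose that $\mathcal T_i(Q)$ contains a probe of finite price $\pi$. Let $\eta=\sum a_k\xi_k$ be a nontrivial combination of at most $D+1$ probes $(\xi_k,c_k)\in\mathcal T_{\le i}(Q)$. Then $\eta=\eta'+\sum b_lg_l$, where $(\eta',c')\in\mathcal T_{i+1}(Q)$, $(g_l,e_l)\in\mathcal T_{\le i}(Q)$, and*
$$\sum|b_l|\,|g_l|_Q\le C|\eta|_Q,\qquad e_l\le C\pi|g_l|_Q,\qquad c'\le\sum|a_k|c_k+C\pi|\eta|_Q.$$

We also need a substitute for Helly's theorem whose constants do not depend on $Y$.

**Lemma 3.2.** *Let $(v_k,y_k)$ be a family in $\mathcal P^*\times Y$, possibly infinite, such that the $v_k$ span $\mathcal P^*$. Suppose that $\|\sum b_ky_k\|\le\sum|b_k|$ for every relation $\sum b_kv_k=0$ with at most $D+1$ terms. Then some $p\in\mathcal P\otimes Y$ satisfies $\|y_k-v_k(p)\|\le D+1$ for all $k$.*

*Proof.* By compactness, it suffices to treat finite spanning subfamilies. Among the $v_k$, choose a basis whose determinant has maximal absolute value, and define $p$ by $v_k(p)=y_k$ on this basis. By Cramer's rule, every other $v_k$ has coordinates in $[-1,1]$ in this basis. The hypothesis then gives the claim. ∎

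**Proposition 3.3.** *Let $z:V\to Y$ be linear, with $\|z(\xi)\|\le\|\xi\|_\omega$ for all $M_0$-sparse $\xi$. Then there are $p_Q\in\mathcal P\otimes Y$ with $\|p_Q\|_Q\le C\omega(Q)$ such that $F=\sum_{Q\in\mathcal Q}\theta_Qp_Q$ satisfies $\xi(F)=z(\xi)$ for all $\xi\in V$.*

*Proof.* Put $t_i=(2D+2)^{L-i}$. Call $P\in\mathcal P\otimes Y$ *good at $Q$* if
$$\|z(\xi)-\xi(P)\|\le t_ic\quad\text{for all }i\text{ and all }(\xi,c)\in\mathcal T_i(Q).\tag{3.3}$$
Call $P$ *ready for $Q$* if the same holds with $c+\omega(Q)|\xi|_Q$ in place of $c$. Both conditions are convex in $P$.

By Lemma 3.1(b), a polynomial that is good at a parent of $Q$ is ready for $Q$. By (c) and the hypothesis, $0$ is ready for each cube of level $0$. For the same reason, a probe that vanishes on $\mathcal P$ satisfies (3.3) for every $P$.

The main task is to turn a ready polynomial into a good one. Fix $Q$, write $\omega=\omega(Q)$, and let $P$ be ready for $Q$.

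*Step 1: one correction for each generation.* Let $\pi_i$ be the infimum of the prices in $\mathcal T_i(Q)$, and suppose that $\pi_i<\infty$. Then $i<L$ by (d). Apply (e) with a probe of price at most $\pi_i+\omega$, and use readiness for $\eta'$ and the $g_l$. For every $\eta$ as in (e), we obtain
$$\|z(\eta)-\eta(P)\|\le t_{i+1}\sum|a_k|c_k+C_1(\pi_i+\omega)|\eta|_Q.\tag{3.4}$$
Consider the pairs
$$\frac{(\xi|_{\mathcal P},\ z(\xi)-\xi(P))}{t_{i+1}c},\qquad(\xi,c)\in\mathcal T_{\le i}(Q),$$
together with all pairs $(v,0)$ such that $C_1(\pi_i+\omega)|v|_Q\le1$. By (3.4), this family satisfies the hypothesis of Lemma 3.2. The lemma gives $q_i\in\mathcal P\otimes Y$ with
$$\|q_i\|_Q\le C_2(\pi_i+\omega),\qquad\|z(\xi)-\xi(P+q_i)\|\le\tfrac12t_ic\quad\text{on }\mathcal T_{\le i}(Q).\tag{3.5}$$

*Step 2: combining the corrections.* Since $q_i$ may be much larger than $\omega$, we use only a fraction of it. Define constants by
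$$A_0=0,\qquad k_i=2(1+A_{i-1}),\qquad A_i=A_{i-1}+C_2(k_i+1).$$
Put $\vartheta_i=\min\{1,k_i\omega/\pi_i\}$, with $\vartheta_i=0$ and $q_i=0$ if $\pi_i=\infty$. Set
$$P_0=P,\qquad P_i=(1-\vartheta_i)P_{i-1}+\vartheta_i(P+q_i).$$
By induction, $\|P_i-P\|_Q\le A_i\omega$.

We claim that $P_i$ satisfies (3.3) for each $(\xi,c)\in\mathcal T_i(Q)$. If $\vartheta_i=0$, then $\xi$ vanishes on $\mathcal P$. If $\vartheta_i=1$, the claim follows from (3.5). Otherwise, since $|\xi|_Q\le c/\pi_i$,
$$\|z(\xi)-\xi(P_{i-1})\|\le t_ic+(t_i+A_{i-1})\omega|\xi|_Q\le t_ic\,(1+\vartheta_i/2).$$
The residual of $P_i$ is then at most $t_ic\,[(1-\vartheta_i)(1+\vartheta_i/2)+\vartheta_i/2]\le t_ic$, as claimed.

By (3.5) and convexity, later steps preserve this bound. Thus $P_L$ is good at $Q$, and $\|P_L-P\|_Q\le A_L\omega(Q)$.

*Step 3: gluing.* We proceed from level $0$ to level $J$. Put $\bar P_Q=0$ at level $0$, and $\bar P_Q=\sum_{Q'}\mathsf a(Q,Q')P_{Q'}$ at the other levels. If each $P_{Q'}$ is good at $Q'$, then $\bar P_Q$ is ready for $Q$ by convexity. Step 2 gives a good polynomial $P_Q=\bar P_Q+p_Q$ with $\|p_Q\|_Q\le C\omega(Q)$.

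Let $Q$ have level $J$ and contain $x\in X$. By (a), adding to $p_Q$ a Taylor polynomial of norm at most $C\omega(Q)$ makes $\partial^\alpha P_Q(x)=z(\delta_x\circ\partial^\alpha)$ for all $|\alpha|\le m$.

By (3.1) and induction on the level, $F=\sum_{\ell_Q=2^{-J}}\theta_QP_Q$ near $X$. These $\theta_Q$ sum to one near $X$, so Leibniz's rule shows that $F$ has the prescribed derivatives. ∎

Expressing both the hypothesis and the conclusion in the wavelet basis gives the form of the result that we use. The estimates are in Appendix A.

**Proposition 3.4.** *There is $C_0\ge1$ with the following property. Let $Y$ be a finite-dimensional normed space, let $w\in\ell^2$ be nonnegative, and let $z:V\to Y$ be linear. Suppose that*
$$\|z(\xi)\|\le\sum_a|\xi(\psi_a)|\,w_a\quad\text{for all }M_0\text{-sparse }\xi.$$
*Then some $F\in\mathcal U\otimes Y$ satisfies $\xi(F)=z(\xi)$ for all $\xi\in V$, and*
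$$\sum_a\|\langle F,\psi_a\rangle_{\mathcal U}\|^2\le C_0\sum_aw_a^2.$$

### 3.3. Locality of GP Interpolation

Let $\Pi$ be the orthogonal projection in $\mathcal U$ with kernel $\{u:[\phi,u]=0\}$. It maps a function to its GP interpolant and has rank $R$. We identify it with the matrix $\Pi_{ab}=\langle\Pi\psi_a,\psi_b\rangle_{\mathcal U}$. Note that $\sum_b\Pi_{ab}^2=\Pi_{aa}\le1$.

The next lemma bounds the total interaction between a ball and the region away from it, whatever the points are. It is proved in Appendix A.

**Lemma 3.5.** *For $y\in\mathbb R^d$ and $\ell>0$, let*
$$\mathcal A=\{a:\ell_a\le\ell,\ |x_a-y|\le\ell\},\qquad\mathcal B=\{b:\ell_b>\ell\text{ or }|x_b-y|\ge6\ell\}.$$
*Then $\sum_{a\in\mathcal A,\,b\in\mathcal B}\Pi_{ab}^2\le C$.*

**Proposition 3.6.** $\|\,|\Pi|\,\|\le C\log(2N)$.

*Proof.* Consider the $3^d$ shifted dyadic grids
$$\{2^{-j}([0,1)^d+k+(-1)^jv):j\in\mathbb Z,\ k\in\mathbb Z^d\},\qquad v\in\{0,\tfrac13,\tfrac23\}^d.$$
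Two cells of one grid are nested or disjoint. By the usual one-third trick, every ball lies in a cell of comparable size from one of the grids.

For a given grid, let $T_a$ be the cell of side $\ell_a$ that contains $x_a$. Put $\varrho(a,b)=\max\{\ell_a,\ell_b,|x_a-x_b|\}$. Call $(a,b)$ *adapted* if $T_a\cup T_b$ lies in a cell of side at most $C_3\varrho(a,b)$. For large $C_3$, every pair is adapted to some grid. It therefore suffices to fix a grid and bound the symmetric matrix $Z$ that equals $|\Pi_{ab}|$ on adapted pairs and zero elsewhere.

We first show that, for every cell $T$,
$$\sum_{T_a\subset T,\ T_b\not\subset T}Z_{ab}^2\le C.\tag{3.6}$$
Write the side of $T$ as $8C_3\ell$. In this sum, a cell containing $T_a\cup T_b$ contains $T$, so the adapted pairs have $\varrho(a,b)\ge8\ell$. There are boundedly many rows with $\ell_a>\ell$, and each contributes at most one. The other rows are covered by boundedly many sets $\mathcal A$ as in Lemma 3.5. If $a\in\mathcal A$ and $\varrho(a,b)\ge8\ell$, then $b\in\mathcal B$. This proves (3.6).

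For a finite index set $I$, let $\operatorname{tr}I=\sum_{a\in I}\Pi_{aa}\le R$. Let $H(t)$ be the supremum of $\|Z_{I\times I}\|$ over finite $I$ with $\operatorname{tr}I\le t$. The Hilbert–Schmidt bound gives $H(t)\le\sqrt t$. We claim that
$$H(t)\le H(t/2)+C.$$

Let $\operatorname{tr}I\le t$. Indices that lie in no common cell do not interact in $Z$. So we may assume that all $T_a$, $a\in I$, lie in one cell, and that $\operatorname{tr}I>t/2$. Choose a minimal cell $T$ with $\operatorname{tr}\{a\in I:T_a\subset T\}>t/2$.

Set aside the at most $2^d$ indices with $T_a=T$. Divide the others into one group for each child of $T$, and one group with $T_a\not\subset T$. Each group has trace at most $t/2$, so the block diagonal part of $Z_{I\times I}$ over these groups has norm at most $H(t/2)$. The rows and columns set aside have norm at most one each. The remaining entries have bounded Hilbert–Schmidt norm, by (3.6) applied to the children of $T$. This proves the claim.

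Iterating gives $\|Z\|=H(R)\le C\log(2N)$. ∎

### 3.4. Proofs of the Representations

*Proof of Theorem 2.1.* Let $S\ge2$ be the least integer with $S\ge C_0\|\,|\Pi|\,\|^2$, and let $M=(S+1)M_0$. By Proposition 3.6, $M\le C\log^2(2N)$.

The convex cone generated by the matrices $\xi\xi^T$, with $\xi$ $M$-sparse, is closed, because its generators of trace one form a compact set. Suppose that $\Theta^{-1}$ is not in this cone. Then there is a symmetric matrix $\mathsf B$ with
$$\operatorname{tr}(\mathsf B\Theta^{-1})<0,\qquad\mathsf B[\xi]:=\xi^T\mathsf B\xi\ge0\quad\text{for all }M\text{-sparse }\xi.$$
After adding a small multiple of the identity, we may assume that $\mathsf B[\xi]\ge\delta|\xi|^2$ for these $\xi$, with $\delta>0$.

For $1\le k\le M$, define a norm on $V$ by
$$\|\eta\|_{(k)}=\inf\Big\{\sum_l\mathsf B[\xi_l]^{1/2}:\eta=\sum_l\xi_l,\ \text{each }\xi_l\text{ is }k\text{-sparse}\Big\}.$$
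Equivalently, $\|\eta\|_{(k)}^2$ is the infimum of $E\,\mathsf B[\tilde\xi]$ over finitely valued random $k$-sparse vectors $\tilde\xi$ with mean $\eta$. One inequality is Cauchy–Schwarz. For the other, take $\tilde\xi=\xi_l/p_l$ with probability $p_l$ proportional to $\mathsf B[\xi_l]^{1/2}$.

We need two properties of these norms. First, let $\xi$ be $M_0$-sparse, and let $\tilde\xi$ be $SM_0$-sparse with mean $\xi$. Their difference is $M$-sparse, so $E\,\mathsf B[\tilde\xi]-\mathsf B[\xi]=E\,\mathsf B[\tilde\xi-\xi]\ge0$. Hence
$$\|\xi\|_{(M_0)}\le\mathsf B[\xi]^{1/2}\le\|\xi\|_{(SM_0)}\quad\text{for }M_0\text{-sparse }\xi.\tag{3.7}$$
Second, let $\eta\in V$ be arbitrary. Average $S$ independent copies of an $M_0$-sparse random vector with mean $\eta$, and expand the quadratic form. This gives
$$\|\eta\|_{(SM_0)}^2\le\Big(1-\frac1S\Big)\mathsf B[\eta]+\frac1S\|\eta\|_{(M_0)}^2.\tag{3.8}$$
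No sign condition on $\mathsf B[\eta]$ is used here.

Put $\zeta_a=\Theta^{-1}[\phi,\psi_a]\in V$. Since $\sum_a[\phi,\psi_a][\phi,\psi_a]^T=\Theta$, we have
$$\sum_a\zeta_a\zeta_a^T=\Theta^{-1},\qquad\xi=\sum_a\xi(\psi_a)\zeta_a\ \ (\xi\in V),\qquad\zeta_a(\psi_b)=\Pi_{ab}.\tag{3.9}$$
Let $w_a=\|\zeta_a\|_{(SM_0)}$. This sequence is square summable, because all norms on $V$ are equivalent. By (3.7) and (3.9), every $M_0$-sparse $\xi$ satisfies
$$\|\xi\|_{(M_0)}\le\sum_a|\xi(\psi_a)|\,w_a.$$

Apply Proposition 3.4 with $Y=(V,\|\cdot\|_{(M_0)})$ and $z$ the identity map. The resulting function $F$ satisfies
$$\zeta_a=\zeta_a(F)=\sum_b\Pi_{ab}\langle F,\psi_b\rangle_{\mathcal U}.$$
The triangle inequality in $Y$ gives
$$\sum_a\|\zeta_a\|_{(M_0)}^2\le C_0\|\,|\Pi|\,\|^2\sum_aw_a^2\le S\sum_aw_a^2.$$
Summing (3.8) over $\eta=\zeta_a$, we obtain
$$\sum_aw_a^2\le\Big(1-\frac1S\Big)\operatorname{tr}(\mathsf B\Theta^{-1})+\sum_aw_a^2.$$
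This contradicts $\operatorname{tr}(\mathsf B\Theta^{-1})<0$. So $\Theta^{-1}$ lies in the cone, and Carathéodory's theorem bounds the number of terms. ∎

For Theorem 2.2, a polynomial approximation takes the place of Proposition 3.6.

*Proof of Theorem 2.2.* It suffices to reach relative error $C\epsilon$ for $\epsilon\le1/2$. Choose a finite index set $I$ such that
$$\Theta_I:=\sum_{a\in I}[\phi,\psi_a][\phi,\psi_a]^T\succeq(1-\epsilon)\Theta.$$
Then $(1-\epsilon)\Theta_I^{-1}\preceq\Theta^{-1}\preceq\Theta_I^{-1}$. Write $k(\xi)=(|\xi(\psi_a)|)_{a\in I}$.

*Step 1: a constant factor.* We show that there are finitely many $M_0$-sparse vectors $\xi_l$ with
$$\sum_l\xi_l\xi_l^T\succeq\Theta^{-1},\qquad\sum_lk(\xi_l)k(\xi_l)^T\preceq2C_0\,\mathrm{Id}.\tag{3.10}$$
Otherwise, the convex cone generated by the pairs $(\xi\xi^T,k(\xi)k(\xi)^T)$ misses the open convex set $\{(U_1,U_2):U_1\succ\Theta^{-1},\ U_2\prec2C_0\mathrm{Id}\}$. Separation gives positive semidefinite matrices $\mathsf B$ and $Z$, not both zero, such that
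$$\xi^T\mathsf B\xi\le k(\xi)^TZk(\xi)\ \text{ for }M_0\text{-sparse }\xi,\qquad\operatorname{tr}(\mathsf B\Theta^{-1})\ge2C_0\operatorname{tr}Z.$$
Proposition 3.4 then applies with $Y$ Euclidean, $z(\xi)=\mathsf B^{1/2}\xi$, $w_a=Z_{aa}^{1/2}$ on $I$, and $w_a=0$ elsewhere. Applying (2.1) to each component of $F$ gives $\operatorname{tr}(\mathsf B\Theta^{-1})\le C_0\operatorname{tr}Z$. This forces $Z=0$ and $\mathsf B=0$, a contradiction.

*Step 2: reducing the error.* Let $A$ have rows $\xi_l^T$, and put
$$\Gamma=A\Theta_IA^T,\qquad U=\Theta_I^{1/2}A^TA\,\Theta_I^{1/2}.$$
By (3.10), $\|\,|\Gamma|\,\|\le2C_0$, and the spectrum of $U$ lies in $[1/2,2C_0]$. On this interval, the binomial series gives
$$t^{-1/2}=(2C_0)^{-1/2}\sum_{j\ge0}c_j\Big(1-\frac t{2C_0}\Big)^j,\qquad0\le c_j\le1.$$
A truncation $q$ of degree $j_0\le C\log(1/\epsilon)$ satisfies $|tq(t)^2-1|\le\epsilon$ there. The symmetric matrix $T=q(\Gamma)$ has $\|\,|T|\,\|\le\sigma:=2^{j_0+1}\le C\epsilon^{-C}$. Moreover,
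$$A^TT^2A=\Theta_I^{-1/2}\,Uq(U)^2\,\Theta_I^{-1/2}$$
lies between $(1-\epsilon)\Theta_I^{-1}$ and $(1+\epsilon)\Theta_I^{-1}$.

*Step 3: sampling.* The positive vector $v=\sum_{j\ge0}(2\sigma)^{-j}|T|^j\mathbf 1$ satisfies $|T|v\le2\sigma v$. For each nonzero row $i$ of $T$, let $\tilde\xi_i=T_{il}\xi_l/p_{il}$ with probability $p_{il}=|T_{il}|v_l/(|T|v)_i$. Its mean is the $i$th row of $TA$, and
$$\sum_iE\,\tilde\xi_i\tilde\xi_i^T=\sum_l\frac{(|T|^2v)_l}{v_l}\,\xi_l\xi_l^T\preceq8\sigma^2C_0\,\Theta_I^{-1}.$$
Let $\bar\xi_i$ be the average of $S=\lceil8\sigma^2C_0/\epsilon\rceil$ independent copies of $\tilde\xi_i$. Then $\sum_iE\,\bar\xi_i\bar\xi_i^T$ lies between $A^TT^2A$ and $A^TT^2A+\epsilon\Theta_I^{-1}$. It is a finite sum of matrices $\xi\xi^T$ with $\xi$ $SM_0$-sparse, and $SM_0\le C\epsilon^{-C}$.

Finally, by [2], the terms of any finite sum of matrices $\xi\xi^T$ on $\mathbb R^R$ can be given nonnegative weights, at most $CR\epsilon^{-2}$ of them nonzero, so that the new sum lies between $1-\epsilon$ and $1+\epsilon$ times the old one. This gives the bound on $n$. ∎

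## 4. Examples

The following examples show that neither the kernel nor the measurements in Assumption 1 can be replaced by arbitrary ones. In both, we consider a family with
$$c\,\Theta^{-1}\preceq\sum_l\xi_l\xi_l^T\preceq\Theta^{-1}\tag{4.1}$$
for a fixed $c>0$.

### 4.1. The Gaussian Kernel

Take $\kappa(x,y)=e^{-(x-y)^2/2}$ on $\mathbb R$, with point values at $x_i=ih$ for $1\le i\le N$, where $N\ge2$. We claim that for small $h$, (4.1) forces some batch to contain all $N$ points.

Let $\xi$ be $(N-1)$-sparse. The functions $p(x)e^{-x^2/2}$, with $p$ a polynomial, belong to the native space. Testing $\xi$ with the Lagrange polynomials of its support gives $|\xi|^2\le C_Nh^{4-2N}\xi^T\Theta\xi$. The upper bound in (4.1) implies $\sum_l\xi_l^T\Theta\xi_l\le N$. So if every $\xi_l$ is $(N-1)$-sparse, the trace of $\sum_l\xi_l\xi_l^T$ is $O(h^{4-2N})$.

On the other hand, the forward difference $\eta$ of order $N-1$ has $\eta^T\Theta\eta=O(h^{2N-2})$. Hence $\operatorname{tr}\Theta^{-1}\ge c_Nh^{2-2N}$, which contradicts (4.1) as $h\to0$.

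### 4.2. Incomplete Sets of Derivatives

Take $\mathcal U=H^2(\mathbb R)$ and $N\ge2$. Measure only $u(0)$, $u(1)$ and $u'(i/N)$ for $0<i<N$. We claim that (4.1) forces a batch size $M$ of order at least $\sqrt N$.

Let $e$ be the data vector with $u(1)=1$ and all other entries zero. Any interpolant of $e$ satisfies $1\le\int_0^1|u'|\le N^{-1}\|u''\|_{L^2}$. Thus $e^T\Theta^{-1}e\ge N^2$.

Divide $(0,1)$ into $M+1$ equal open intervals. Choose $u_k\in\mathcal U$ that rises from $0$ to $1$ within the $k$th interval, is locally constant on the rest of $[0,1]$, and has $\|u_k\|_{\mathcal U}^2\le CM^3$. An $M$-sparse vector $\xi$ misses one of the intervals, so $\xi^Te=\xi(u_k)$ for some $k$. By (4.1),
$$cN^2\le\sum_l(\xi_l^Te)^2\le\sum_k\|u_k\|_{\mathcal U}^2\le CM^4.$$

## 5. Conclusions

For Matérn kernels with complete derivative data and no nugget, the GP objective is exactly an expectation over nonnegative batch objectives on $O(\log^2N)$ points. Batches of size independent of $N$ reproduce it to any fixed relative accuracy. Both statements hold for arbitrary collocation points.

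Two questions remain open. The first is whether an exact representation exists with a batch size independent of $N$. Our proof gives $M\le C(1+\|\,|\Pi|\,\|^2)$, so it would suffice to remove the logarithm from Proposition 3.6. The second is how to find the batches efficiently. They come from a separation argument, and the constants in the proof are far too large to guide computations.

## Appendix A. Proofs of Results

*Proof of Lemma 3.1.* Order the multi-indices of degree at most $r$ as $\alpha_1<\dots<\alpha_D$, with nondecreasing degrees. For a base point $x$ and a scale $\ell$, put
$$\mathrm m_\alpha(\xi)=\xi((\cdot-x)^\alpha),\qquad[\xi]_\ell=\max_\alpha\ell^{-|\alpha|}|\mathrm m_\alpha(\xi)|.$$
If $x\in Q$, then $[\xi]_{\ell_Q}$ and $|\xi|_Q$ are comparable, by scaling. If $[\xi]_\ell\ne0$, the *leading index* of $\xi$ at scale $\ell$ is the first $\alpha$ that attains the maximum. It can only decrease as $\ell$ increases.

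Call a list $(g_1,\dots,g_n)$ *triangular at scale $\ell$* if its leading indices satisfy $\beta_1<\dots<\beta_n$, and $\mathrm m_{\beta_k}(g_l)=0$ for $k<l$. Its *rank* is
$$\sum_{t:\ \alpha_t\in\{\beta_1,\dots,\beta_n\}}2^{D-t}\in\{1,\dots,L-1\}.$$
We use the following observation.

$(*)$ If $\gamma\notin\{\beta_1,\dots,\beta_n\}$, then replacing this set by $\{\beta_k:\beta_k<\gamma\}\cup\{\gamma\}$ strictly increases the rank.

*Step 1: changing the scale.* Let $(g_1,\dots,g_n)$ be triangular at $\ell_0$, and let $\ell\ge\ell_0$. We claim that some sublist is triangular at $\ell$, has at least the same rank, and consists of elements $g$ with
$$\frac{[g]_{\ell'}}{[g]_\ell}\le\frac{[g_n]_{\ell'}}{[g_n]_\ell}\quad\text{for }\ell_0\le\ell'\le\ell.\tag{A.1}$$

Let $\gamma\le\beta_n$ be the leading index of $g_n$ at $\ell$. It is none of $\beta_1,\dots,\beta_{n-1}$, because those moments of $g_n$ vanish. Keep $g_n$ and the $g_l$ with $\beta_l<\gamma$. The leading index of such a $g_l$ at $\ell'$ has degree at most $|\gamma|$. So the left side of (A.1) is at most $(\ell/\ell')^{|\gamma|}$, while the right side is at least this number.

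If these $g_l$ have the same leading indices at $\ell$ as at $\ell_0$, the kept list is triangular at $\ell$. Its rank is unchanged if $\gamma=\beta_n$, and larger otherwise by $(*)$.

If not, let $g_l$ be the first of them whose leading index has changed, to $\gamma'<\beta_l$. By triangularity, $\gamma'$ is none of the $\beta_k$. Keep only the $g_k$ with $\beta_k<\gamma'$, followed by $g_l$. This list is triangular at $\ell$ and has larger rank by $(*)$. The claim follows.

*Step 2: the induction.* We construct the sets $\mathcal T_i$ by induction on $i$. Each probe is created at some cube $Q_0$ and then carried along every chain of parents by rule (b). A pair that arises in several ways may be used with any one of its histories.

Suppose that a probe $(\xi,c)$ of generation $i$ does not vanish on $\mathcal P$. At its creation, we attach to it a base point $x\in Q_0$ and a list of probes in $\mathcal T_{\le i}(Q_0)$ such that:

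- the list ends with $(\xi,c)$;
- it is triangular at $\ell_{Q_0}$, with rank at least $i$;
- no member has a larger price at $Q_0$ than $(\xi,c)$.

Generation $1$ is created by (a), with lists of length one.

Let $(\xi_*,c_*)\in\mathcal T_i(Q)$ have finite price $\pi$, and let $Q_0,\dots,Q_t=Q$ be its chain. Carry its whole list along this chain, and take the sublist $(g_l,e_l)$ that Step 1 provides at scale $\ell_Q$. By (A.1),
$$\frac{|g_l|_{Q_u}}{|g_l|_Q}\le C\,\frac{|\xi_*|_{Q_u}}{|\xi_*|_Q},\qquad0\le u\le t.$$
The tolerance of a member $g$ at $Q$ equals its initial price times $|g|_{Q_0}$, plus $\sum_{u<t}\omega(Q_u)|g|_{Q_u}$. Comparing term by term with the same formula for $\xi_*$ gives $e_l\le C\pi|g_l|_Q$.

Now take $\eta$ as in (e). For $l=1,2,\dots$, subtract the multiple $b_lg_l$ that cancels the current moment at the leading index of $g_l$. By triangularity, later subtractions preserve the earlier zeros. In the seminorm $[\cdot]_{\ell_Q}$, each subtracted term is no larger than the current remainder, so the remainder at most doubles. There are at most $D$ steps, whence $\sum|b_l||g_l|_Q\le C|\eta|_Q$.

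Let $\eta'$ be the final remainder. Create the probe $(\eta',c')\in\mathcal T_{i+1}(Q)$ with
$$c'=\sum|a_k|c_k+C_4\pi|\eta|_Q.$$
Here $C_4$ is so large that the last term is at least $\sum|b_l|e_l$ and at least $|\eta'|_Q\max_le_l/|g_l|_Q$. We do this for all choices of $Q$, $(\xi_*,c_*)$ and $\eta$.

If $\eta'$ does not vanish on $\mathcal P$, its leading index $\gamma$ differs from those of the $g_l$. Attach to it the same base point, and the list of the $g_l$ with leading index less than $\gamma$, followed by $\eta'$. By $(*)$, this list has rank at least $i+1$. The choice of $C_4$ gives the condition on prices. This completes the induction.

Properties (a), (b) and (e) hold by construction, and (d) holds because no list has rank $L$. Each new probe combines at most $2D+1$ earlier ones, so generation $i$ is $(2D+1)^{i-1}$-sparse. The inequality in (c) holds for the probes in (a). By the triangle inequality, it is preserved by rule (b) and by the creation of $(\eta',c')$. ∎

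*Proof of Proposition 3.4.* We may assume that $w\ne0$. Let $w^{(j)}$ be the part of $w$ at scale $2^{-j}$, and put
$$H_j(x)=\sum_{\ell_a=2^{-j}}w_a(1+2^j|x-x_a|)^{-d-1}.$$
Cauchy–Schwarz gives
$$\sum_{\ell_Q=2^{-i}}\sup_QH_j^2\le C\,2^{d\max\{i-j,0\}}\|w^{(j)}\|_{\ell^2}^2.\tag{A.2}$$

Let $G=\sum c_a\psi_a$ with $|c_a|\le w_a$, and let $G_j$ be its part at scale $2^{-j}$. By (3.2), $|\partial^\alpha G_j|\le C2^{j(|\alpha|-\nu)}H_j$ for $|\alpha|\le r+1$. For $Q$ of level $i$, let $G_Q$ be the Taylor polynomial of degree $r$ of $\sum_{j\le i}G_j$ at the center of $Q$. Then $\|G-G_Q\|_Q\le C\omega_0(Q)$, where
$$2^{i\nu}\omega_0(Q)=\sum_{j\le i}2^{-(i-j)(r+1-\nu)}\sup_QH_j+\sum_{j>i}2^{-(j-i)(\nu-m)}\sup_QH_j.$$
At level $0$, we also have $\|G_Q\|_Q\le C\omega_0(Q)$. Hence every such $G$ is admissible for the weight
$$\omega(Q)=C\Big(\omega_0(Q)+\sum_{Q'\text{ parent of }Q}\omega_0(Q')\Big).$$
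Choosing the signs of the $c_a$ gives $\|\xi\|_\omega\ge\sum_a|\xi(\psi_a)|w_a$. So Proposition 3.3 applies, and provides $F=\sum\theta_Qp_Q$. This function lies in $\mathcal U\otimes Y$ because $r+1>s$.

Put $v_Q=\ell_Q^{-\nu}\omega(Q)$. Since $r+1-\nu>d/2$ and $\nu>m$, (A.2) and Young's inequality give $\sum v_Q^2\le C\sum w_a^2$.

For $|\alpha|\le r+1$, the derivative $\partial^\alpha(\theta_Qp_Q)$ is bounded by $C\ell_Q^{\nu-|\alpha|}v_Q$. Let $\ell_Q=2^{-i}$ and $\ell_a=2^{-j}$. Then
$$\|\langle\theta_Qp_Q,\psi_a\rangle_{\mathcal U}\|\le\frac{Cv_Q}{(1+2^j\operatorname{dist}(x_a,Q))^{d+1}}\times\begin{cases}2^{-(i-j)(\nu+d)},&j\le i,\\2^{-(j-i)(r+1-\nu)},&j>i.\end{cases}$$
For $j\le i$, this follows by integrating (3.2) over $Q$. For $j>i$, use the vanishing moments to subtract the Taylor polynomial of degree $r$ of $\theta_Qp_Q$ at $x_a$, which is zero if $x_a\notin Q$.

For fixed $i$ and $j$, Schur's test bounds the norm of the matrix $(1+2^j\operatorname{dist}(x_a,Q))^{-d-1}$ by $C2^{d|i-j|/2}$. Both $\nu+d$ and $r+1-\nu$ exceed $d/2$. Young's inequality therefore gives $\sum_a\|\langle F,\psi_a\rangle_{\mathcal U}\|^2\le C\sum v_Q^2$. ∎

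*Proof of Lemma 3.5.* Complexify $\mathcal U$ and change variables by $u\mapsto\ell^{-\nu}u(y+\ell\,\cdot)$. The norm becomes $\|\mathcal K^{-1/2}u\|_{L^2}$, where $\mathcal K=(\ell^2-\Delta)^{-s}$. Formula (3.2) for $\psi_a$ keeps its form, with rescaled $x_a$ and $\ell_a$, and now $\ell_a\le1/\ell$. In the definitions of $\mathcal A$ and $\mathcal B$, the pair $(y,\ell)$ becomes $(0,1)$. All constants below are independent of $\ell$.

For $p\ge2$, write $T\in\mathcal S_p$ if $T$ is the sum of an operator of rank at most $C$ and an operator of Schatten $p$-norm at most $C$. The norm of the finite rank part is unrestricted. These classes are stable under adjoints and under multiplication by contractions, and they obey Hölder's inequality. A contraction in $\mathcal S_2$ has bounded Hilbert–Schmidt norm, as one sees by projecting off the range of its finite rank part.

*Step 1: low frequencies.* Let $P_0$ be the projection onto the frequencies in a fixed ball, and let $\chi$ be a fixed test function. We claim that
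$$\chi P_0\in\mathcal S_2.\tag{A.3}$$
Write $P_0u=\int e^{ix\cdot\tau}(\ell^2+|\tau|^2)^{-s/2}v(\tau)\,d\tau$, where the integral is over the ball and $\|v\|_{L^2}\le C\|u\|_{\mathcal U}$. The Taylor polynomial of degree $r$ of $e^{ix\cdot\tau}$ contributes an operator of rank at most $D$. The remainder, multiplied by $\chi$, has $\mathcal U$-norm at most
$$C(1+\ell)^s|\tau|^{r+1}\le C(\ell^2+|\tau|^2)^{s/2}.$$
Its contribution therefore has bounded Hilbert–Schmidt norm.

*Step 2: commutators.* Fix a real test function $\chi$ that equals one on $B_3$ and is supported in $B_4$. Let $\mathsf M$ be multiplication by $\chi$. Its adjoint in $\mathcal U$ is $\mathsf M^*=\mathcal K\chi\mathcal K^{-1}$. Put $A(t)=e^{-t\mathsf M}e^{t\mathsf M^*}$. With $\operatorname{ad}T=T\chi-\chi T$, the derivatives of $A(t)$ at zero are $A_k=(\operatorname{ad}^k\mathcal K)\mathcal K^{-1}$. We claim that
$$A_k\in\mathcal S_{p_k},\qquad p_k=\max\{2,(d+1)/k\},\qquad1\le k\le d+1.\tag{A.4}$$

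Let $\Xi$ be a fixed Fourier multiplier whose symbol is a test function equal to one near the origin. Split $\mathcal K=\Xi\mathcal K+\mathcal K_1$. The first part contributes a combination of the operators $\mathsf M^{k-j}\,\Xi\,(\mathsf M^*)^j$, $0\le j\le k$. They lie in $\mathcal S_2$ by (A.3), since $\Xi=P_0\Xi P_0$ for a suitable ball.

The derivatives of order $k$ of the symbol of $\mathcal K_1$ are bounded by $C(1+\ell^2+|\tau|^2)^{-s}\langle\tau\rangle^{-k}$. Commuting a Fourier multiplier with $e^{i\sigma\cdot x}$ gives $e^{i\sigma\cdot x}$ times the multiplier whose symbol is the first difference with step $\sigma$. Expand each of the $k$ copies of $\chi$ as a Fourier integral. Peetre's inequality and the rapid decay of $\hat\chi$ then show that the Fourier kernel of $\mathcal K^{-1/2}(\operatorname{ad}^k\mathcal K_1)\mathcal K^{-1/2}$ is bounded by
$$C\langle\tau\rangle^{-k}\langle\tau'-\tau\rangle^{-d-1}.$$
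This operator on $L^2$ is unitarily equivalent to the second part of $A_k$. Its restriction to $2^j\le\langle\tau\rangle<2^{j+1}$ has operator norm at most $C2^{-jk}$ and Hilbert–Schmidt norm at most $C2^{-jk+jd/2}$. Its Schatten $p$-norm is thus at most $C2^{-jk+jd/p}$ for $p\ge2$. This is summable in $j$ for $p=p_k$, which proves (A.4).

*Step 3: separated supports.* By Leibniz's rule, $\mathsf M$ preserves $\ker\Pi$. This uses that all derivatives of order at most $m$ are measured. Hence $\Pi e^{t\mathsf M}=\Pi e^{t\mathsf M}\Pi$. The operator $W(t)=e^{-t\mathsf M^*}\Pi e^{t\mathsf M}$ therefore satisfies
$$\Pi W(t)=W(t),\qquad\Pi A(t)W(t)=\Pi.$$
Let $W_n$ be its $n$th derivative at zero. Differentiating gives
$$W_0=\Pi,\qquad W_n=-\sum_{k=1}^n\binom nk\Pi A_kW_{n-k}\quad(n\ge1).$$
So $W_{d+1}$ is a combination of products $\Pi A_{k_1}\Pi\cdots A_{k_l}\Pi$ with $k_1+\dots+k_l=d+1$. By (A.4) and Hölder's inequality, $W_{d+1}\in\mathcal S_2$.

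Let $E_1$ be the orthogonal projection onto the functions that vanish outside $B_3$, and $E_2$ the one onto the functions that vanish on $B_4$. If $f=E_1f$ and $g=E_2g$, then $\mathsf Mf=f$ and $\mathsf Mg=0$. Thus $\langle W(t)f,g\rangle_{\mathcal U}=e^t\langle\Pi f,g\rangle_{\mathcal U}$, and
$$E_2\Pi E_1=E_2W_{d+1}E_1\in\mathcal S_2.$$

*Step 4: wavelet tails.* Let $P_{\mathcal A}$ and $P_{\mathcal B}$ project onto the spans of the corresponding $\psi_a$. Choose test functions $\chi_1$ and $\chi_2$ that equal one on $B_2$ and $B_4$, and are supported in $B_3$ and $B_5$, respectively. If $\ell_a\le1$, then $1+\ell\le2/\ell_a$. So (3.2) gives, for every $n$,
$$\|(1-\chi_1)\psi_a\|_{\mathcal U}\le C_n\ell_a^n\quad(a\in\mathcal A),\qquad\|\chi_2\psi_b\|_{\mathcal U}\le C_n(\ell_b/|x_b|)^n\quad(b\in\mathcal B,\ \ell_b\le1).$$
Both families are square summable for $n>d$. The $\psi_b$ with $\ell_b>1$ have frequencies in a fixed ball, so (A.3) applies to them. Therefore
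$$(1-E_1)P_{\mathcal A}=(1-E_1)(1-\chi_1)P_{\mathcal A}\in\mathcal S_2,\qquad(1-E_2)P_{\mathcal B}=(1-E_2)\chi_2P_{\mathcal B}\in\mathcal S_2.$$
Together with Step 3, this gives $P_{\mathcal B}\Pi P_{\mathcal A}\in\mathcal S_2$. This operator is a contraction, so its Hilbert–Schmidt norm is bounded. ∎

*Proof of Corollary 2.3.* We follow [9]. Let $\hat z$ attain the minimum in $\varphi_{1/\rho}(z^k)$, so that $\nabla\varphi_{1/\rho}(z^k)=\rho(z^k-\hat z)$. Write $\delta=|z^{k+1}-z^k|$ and $\varphi_k=\varphi(\cdot;l_k,i_k)$, and let $E_k$ be the expectation given $z^k$. The objective in (2.3) is $(\gamma-\mu)$-strongly convex, so
$$\frac{\gamma-\mu}2|\hat z-z^{k+1}|^2\le\varphi_k(\hat z)-\varphi_k(z^{k+1})+\frac\gamma2|\hat z-z^k|^2-\frac\gamma2\delta^2.$$
By (2.2) and the Lipschitz bound, $E_k\varphi_k(z^{k+1})\ge E_k[\varphi(z^{k+1})-2\mathsf L\delta]$. By the definition of $\hat z$, we have $\varphi(\hat z)-\varphi(z^{k+1})\le\frac\rho2(\delta^2-|\hat z-z^k|^2)$. Combining these inequalities and maximizing over $\delta$ gives
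$$\frac{\gamma-\mu}2E_k|\hat z-z^{k+1}|^2\le\frac{\gamma-\rho}2|\hat z-z^k|^2+\frac{2\mathsf L^2}{\gamma-\rho}.$$
Using $\hat z$ as a competitor in $\varphi_{1/\rho}(z^{k+1})$, we obtain
$$E_k\varphi_{1/\rho}(z^{k+1})\le\varphi_{1/\rho}(z^k)-\frac{\rho-\mu}{2\rho(\gamma-\mu)}|\nabla\varphi_{1/\rho}(z^k)|^2+\frac{2\rho\mathsf L^2}{(\gamma-\mu)(\gamma-\rho)}.$$
Sum over $k$, and use $\min_{\mathcal X}\varphi\le\varphi_{1/\rho}\le\varphi$ on $\mathcal X$. ∎
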